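\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\sectionheadline}[1]{\paragraph{#1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\val}{Val}
\DeclareMathOperator{\Var}{Var}

\title{An Elementary Proof of the Generalization Bound\\ for Path-based Robust Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow that is planned from a record of past arc failures may look better on that record than it really is.
Mies, Peis and Wierz bounded this error for a model in which failure scenarios are grouped into classes and the class probabilities are estimated.
Their proof rests on the theory of Rademacher complexity.
We replace that theory by an inequality for a single random variable, which follows in a few lines from its mean and variance.
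One application of the bounded differences inequality then gives the bound for all flows simultaneously, with smaller constants.

We also include a direct proof of their minimax theorem for the same model.
\end{abstract}

\section{Introduction}

When an arc of a network fails, the flow on every path through it is lost.
A planner may guard against the worst failure, which can be very cautious, or against a random failure, whose distribution is rarely known.
\citet{MPW} proposed a hybrid of the two.
Scenarios are divided into classes, a class is drawn at random, and an adversary picks the scenario within that class.

Only the class probabilities have to be estimated in this model.
However, the observations used for the estimate are also used to choose the flow, so a useful guarantee has to cover all feasible flows at once.
The main theorem of \citet[Theorem~5.2]{MPW} provides such a guarantee, with an error term that can be computed from the observations.
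The purpose of this note is to prove it more simply.

\sectionheadline{Related work}

\citet{MPW} invoke two theorems of \citet{BM} and then estimate an empirical Rademacher complexity.
The same kind of estimate for partitions occurs in \citet{SN}, where it is credited to G.~Blanchard.

The closest work is that of \citet[Theorem~2.1]{CKW}.
For a discrete distribution $q$ and its empirical version $\hat q$ from $N$ samples, they show that with probability at least $1-\delta$ the total variation distance is at most
\begin{align}\label{eq:ckw}
\frac{1}{\sqrt N}\sum_k\sqrt{\hat q_k}+3\sqrt{\frac{\ln(2/\delta)}{2N}}.
\end{align}
With weights inserted, their argument is the simplest earlier route to the flow bound that we know.
It also relies on the general Rademacher bound, and hence on symmetrization, and it ends with Khintchine's inequality.

Two approaches work with the counts directly but give different bounds.
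\citet{BK} combine estimates of binomial mean deviations with the inequality of \citet{McD}.
We follow this plan, but their error term contains the unknown $q$ in place of $\hat q$.
\citet{KDLH} obtain weighted bounds in terms of $\hat q$, at the cost of factors logarithmic in the number of classes.

We also borrow from \citet{BBL} the device of applying McDiarmid's inequality to the difference between an error and its empirical penalty.

\sectionheadline{Our contribution}

We observe that the bound comes down to the inequality $\E(\E Y-Y)_+\le\E\sqrt Y$, and that this holds for every nonnegative $Y$ whose variance is at most its mean.
Its proof needs only the Cauchy--Schwarz and H\"older inequalities.
Thus the second sample, the random signs and the Rademacher complexity all disappear from the argument.
The only other tool is McDiarmid's inequality, which also underlies the Rademacher bounds.
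We use it once and recall its proof.

The other theorem of \citet[Theorem~5.1]{MPW} is a minimax identity, which they deduce from the theorem of \citet{Fan}.
To cover both results, we prove it from scratch by the classical nearest-point argument \citep{vNM}; see \citet{BZ} for a related short proof of Fan's theorem.
No new idea is claimed for this part, and the generalization bound does not depend on it.

\sectionheadline{Outline}

Section~\ref{sec:model} fixes the notation, and Section~\ref{sec:tools} proves the two inequalities.
The theorems are stated and proved in Section~\ref{sec:stochastic}.
Section~\ref{sec:conclusion} compares the proof with the earlier ones.

\section{Flow model}\label{sec:model}

\sectionheadline{Nominal flows}

Let $G=(V,E)$ be a directed graph with source $s$, sink $t$ and capacities $u_e\ge0$, and let $\mathcal P$ be its set of $s$-$t$-paths.
The feasible flows form the set
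\[
\mathcal F=\Big\{x\in\R_{\ge0}^{\mathcal P}\;:\;\sum_{P\ni e}x_P\le u_e\text{ for all }e\in E\Big\}.
\]
We write $|x|=\sum_Px_P$ and $a_+=\max\{a,0\}$.
For vectors, the positive part is taken componentwise.

\sectionheadline{Flows under arc failures}

A scenario is a set $\eta\subseteq E$ of failing arcs, and the flow that survives it is $\val_\eta(x)=\sum_{P\cap\eta=\emptyset}x_P$.
Fix a set $\Omega\subseteq2^E$ of scenarios and a partition of it into nonempty classes $\Omega_1,\dots,\Omega_K$.
Put
\[
\lambda_k(x)=|x|-\min_{\eta\in\Omega_k}\val_\eta(x),\qquad
\lambda_k^*=\max_{\eta\in\Omega_k}\sum_{e\in\eta}u_e,\qquad
C=\max_k\lambda_k^*.
\]
The failure of $e$ destroys at most $u_e$ units of flow, so
\begin{align}\label{eq:box}
0\le\lambda_k(x)\le\lambda_k^*\qquad\text{for all }x\in\mathcal F.
\end{align}

\section{Proof techniques}\label{sec:tools}

\sectionheadline{Shortfall of a single count}

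A binomial count $Y$ with mean $m$ falls short of $m$ by at most $\sqrt m$ on average.
We need a bound in which the observable $\sqrt Y$ replaces the unknown $\sqrt m$.
Jensen's inequality points the wrong way for this purpose, but the following holds.

\begin{lemma}\label{lem:shortfall}
If $Y\ge0$ has finite mean $m$ and $\Var Y\le m$, then
\[
\E(m-Y)_+\le\E\sqrt Y.
\]
\end{lemma}

\begin{proof}
We may assume $m>0$.
Let $p=\Pr(Y<m)$ and $D=\E(m-Y)_+=\E(Y-m)_+$.
The first expression gives $D\le pm$.
The second gives $D^2\le(1-p)m$ by the Cauchy--Schwarz inequality.
Hence
\[
D^2\,\E Y^2\le D^2m+D^2m^2\le(p^2+1-p)\,m^3\le m^3\le\big(\E\sqrt Y\big)^2\,\E Y^2,
\]
where the last step is H\"older's inequality for $Y=(\sqrt Y)^{2/3}(Y^2)^{1/3}$.
Divide by $\E Y^2>0$.
\end{proof}

Bounding a low moment from below by H\"older's inequality is a classical step, going back at least to \citet{Lit}.
The binomial case of the lemma is implicit in the symmetrization proofs cited above.
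The point here is that it follows directly from two moments.

\sectionheadline{Bounded differences}

The second tool and its proof are standard \citep{Hoe,McD}.

\begin{lemma}[McDiarmid's inequality]\label{lem:mcd}
Let $F$ be a real function of independent random variables $\eta_1,\dots,\eta_N$ with values in a finite set.
Suppose that changing one argument changes $F$ by at most $c$.
Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
F\le\E F+c\sqrt{N\ln(1/\delta)/2}.
\]
\end{lemma}

\begin{proof}
Assume $c>0$ and put $M_i=\E[F\mid\eta_1,\dots,\eta_i]$.
Given $\eta_1,\dots,\eta_{i-1}$, the increment $M_i-M_{i-1}$ has mean zero and, by independence, ranges over an interval of length at most $c$.
Let $\psi$ be the logarithm of its conditional moment generating function.
Then $\psi(0)=\psi'(0)=0$, and $\psi''\le c^2/4$ because $\psi''$ is the variance of a distribution on that interval.
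So $\psi(\theta)\le\theta^2c^2/8$, and successive conditioning gives $\E e^{\theta(F-\E F)}\le e^{N\theta^2c^2/8}$.
Apply Markov's inequality with $\theta=c^{-1}\sqrt{8\ln(1/\delta)/N}$.
\end{proof}

\section{The hybrid stochastic model}\label{sec:stochastic}

The hybrid model is defined for any set $\Omega$ with a partition into nonempty classes $\Omega_1,\dots,\Omega_K$ and any real payoffs $\val_\omega(x)$.
For a probability vector $q=(q_1,\dots,q_K)$, its objective is
\[
H_q(x)=\sum_{k=1}^Kq_k\inf_{\omega\in\Omega_k}\val_\omega(x),
\]
where terms with $q_k=0$ are omitted.
We write $Q\equiv q$ if $Q$ is a probability measure on $\Omega$ with $Q(\Omega_k)=q_k$ for all $k$, under which the expected payoffs exist in $[-\infty,\infty]$.
The first theorem identifies the hybrid optimum with the worst case of the stochastic optimum over these measures.

\begin{theorem}[{\citealp[Theorem~5.1]{MPW}}]\label{thm:minimax}
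Suppose that $X\subset\R^n$ is nonempty, compact and convex, and that every $\val_\omega$ is continuous and concave on $X$.
Then\footnote{The proof treats the inner maximum as a supremum, but it is always attained.
This is clear if some integral is $+\infty$ or all are $-\infty$.
Otherwise the points with finite integral form a nonempty convex set $X_0$.
Take a simplex $S\subseteq X_0$ of the same dimension, with vertices $z_i$ and barycenter $z$.
For some $\varepsilon\in(0,1)$, every $x\in\overline{X_0}$ satisfies $z\in\varepsilon x+(1-\varepsilon)S$, so $\varepsilon\val_\omega(x)\le\val_\omega(z)-(1-\varepsilon)\min_i\val_\omega(z_i)$.
With this integrable majorant, Fatou's lemma shows that the integral is upper semicontinuous on the compact set $\overline{X_0}$.}
\[
\max_{x\in X}H_q(x)=\inf_{Q\equiv q}\,\max_{x\in X}\int\val_\omega(x)\,dQ(\omega).
\]
\end{theorem}

\begin{proof}
Each integral is at least $H_q(x)$, which gives ``$\le$''.

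For $\tau=(\omega_1,\dots,\omega_K)\in\Omega_1\times\dots\times\Omega_K$, let $Q_\tau$ put mass $q_k$ on $\omega_k$, and let $f_\tau=\sum_kq_k\val_{\omega_k}$ be its expected payoff.
Then $H_q=\inf_\tau f_\tau$ is upper semicontinuous and attains its maximum.
Fix a real number $c>\max H_q$.
The open sets $\{f_\tau<c\}$ cover $X$, so finitely many of them do, say those of $\tau_1,\dots,\tau_r$.
The map $g=(c-f_{\tau_j})_{j=1}^r$ has continuous convex components, and $g(x)_+\ne0$ on $X$.

Let $y\in X$ minimize the Euclidean norm of $g(y)_+$, and put $w=g(y)_+$.
For $x\in X$ and $\theta\in(0,1)$, convexity gives $g(y+\theta(x-y))\le w+\theta(g(x)-w)$ componentwise.
By the choice of $y$,
\[
\|w\|^2\le\|w+\theta(g(x)-w)\|^2.
\]
Expanding and letting $\theta\to0$ yields $\langle w,g(x)\rangle\ge\|w\|^2>0$.
So the mixture $Q=\sum_jw_jQ_{\tau_j}/\sum_jw_j$, which satisfies $Q\equiv q$, has expected payoff below $c$ at every $x$.
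Let $c$ decrease to $\max H_q$.
\end{proof}

We now return to the flows of Section~\ref{sec:model} and to the main theorem.
Let $\eta_1,\dots,\eta_N$ be independent scenarios with a common distribution $Q$ on $\Omega$, and let $q_k=Q(\Omega_k)$.
Write $N_k$ for the number of observations in $\Omega_k$, and $\hat q_k=N_k/N$.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$, with probability at least $1-\delta$, all flows $x\in\mathcal F$ simultaneously satisfy
\begin{align}\label{eq:main}
H_q(x)\ge H_{\hat q}(x)-\frac1{\sqrt N}\sum_{k=1}^K\lambda_k^*\sqrt{\hat q_k}-C\sqrt{\frac{2\ln(1/\delta)}N}.
\end{align}
\end{theorem}

\begin{proof}
Consider the random variable
\[
F=\sum_{k=1}^K\lambda_k^*\Big((Nq_k-N_k)_+-\sqrt{N_k}\Big),
\]
which does not involve $x$.
The count $N_k$ has mean $Nq_k$ and variance $Nq_k(1-q_k)$, so $\E F\le0$ by Lemma~\ref{lem:shortfall}.

Raising $N_k$ by one lowers the $k$-th summand by an amount in $[0,2C]$.
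Changing one observation either leaves all counts fixed, or raises one count and lowers another by one.
The two effects have opposite signs, so $F$ changes by at most $2C$.
By Lemma~\ref{lem:mcd}, $F\le C\sqrt{2N\ln(1/\delta)}$ with probability at least $1-\delta$.

Finally, $H_q(x)=|x|-\sum_kq_k\lambda_k(x)$, and likewise for $\hat q$.
By \eqref{eq:box}, every $x\in\mathcal F$ satisfies
\[
N\big(H_{\hat q}(x)-H_q(x)\big)=\sum_{k=1}^K\lambda_k(x)(Nq_k-N_k)\le F+\sum_{k=1}^K\lambda_k^*\sqrt{N_k}.
\]
Dividing by $N$ gives \eqref{eq:main}.
\end{proof}

Under the same hypotheses, \citet[Theorem~5.2]{MPW} assert
\[
H_q(x)\ge H_{\hat q}(x)-\frac2{\sqrt N}\sum_{k=1}^K\lambda_k^*\sqrt{\hat q_k}-2C\sqrt{\frac{8\ln(4/\delta)}N}.
\]
This follows from \eqref{eq:main}, whose first error term is half as large and whose second is at most a quarter as large.
Their statement names the flow before the probability, while their argument is uniform in the flow.
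Theorem~\ref{thm:main} covers both readings, and in particular it applies to a maximizer of $H_{\hat q}$.
With all weights equal to one, our bound on $F$ also gives \eqref{eq:ckw}, with the last term reduced to $2\sqrt{\ln(1/\delta)/(2N)}$.

The coefficient of the first error term in \eqref{eq:main} cannot be lowered.
Take $K=N^2$ parallel arcs of unit capacity from $s$ to $t$.
Let one uniformly chosen arc fail, and let each of these $K$ scenarios form its own class.
If $x$ saturates the arcs that never failed in the sample and uses no others, then $H_{\hat q}(x)-H_q(x)=|x|/K\ge1-1/N$.
The first error term equals $\sum_k\sqrt{N_k}/N\le1$, and the second tends to zero as $N\to\infty$.

\section{Conclusion}\label{sec:conclusion}

Written out in full, the earlier proofs consist of concentration estimates and a bound on the expectation of a supremum.
For the latter, they introduce an independent copy of the sample, exchange an expectation with the supremum, insert random signs, and estimate the resulting signed sums class by class.
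Lemma~\ref{lem:shortfall} replaces all four steps by one chain of inequalities for one random variable.
A single concentration estimate remains, and no union bound is needed.

The network enters only through \eqref{eq:box}.
The proof therefore applies to any planning problem in which the worst-case loss in each class is nonnegative and has a known upper bound, whether or not the feasible set is convex.

\end{document}
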